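# Tight Residual Bounds for the Euclidean Popov Method with Predetermined Step Sizes under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean Popov and Korpelevich methods with predetermined step sizes $\gamma_t>0$ for deterministic variational inequalities (VIs) that have a $\nu$-Hölder continuous mapping and a Minty solution. The mapping need not be monotone, the set may be unbounded, and the dimension is unrestricted. Normalize the Hölder constant and the initial distance to one. For $\nu\in(0,1)$ and every bounded step-size sequence with $\sum_{t\le T}\gamma_t^2\ge1$, we prove that the worst-case value of the smallest squared residual has the order
$$\min_{s\le T}\ \frac{1+\sum_{t\le s}\gamma_t^{2/(1-\nu)}}{\sum_{t\le s}\gamma_t^2}.$$
Hence, the estimate of Chakraborty and Nedić, applied to the best initial segment, is tight for each such sequence. A version of the lower bound holds for all positive step sizes, and it determines the cost of not knowing $\nu$ or $T$. If $T$ is known, geometrically increasing step sizes give the rate $(\ln T/T)^\nu$ for all $\nu\in(0,1]$ at once, and the logarithm is unavoidable on any interval of exponents. If only $\nu<1$ is known, the rate $(\ln T)^k/T^\nu$ is attainable exactly when $k>1-\nu$. A sequence that does not depend on $T$ attains the optimal power of $T$ for at most one $\nu$.

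## 1 Introduction

First-order methods for variational inequalities (VIs) are often run with step sizes that are fixed in advance. How these should be chosen depends on the regularity of the mapping $F$ over the constraint set $X$, which is commonly described by the Hölder condition
$$\|F(x)-F(y)\|\le L\|x-y\|^\nu,\qquad\forall x,y\in X, \tag{1}$$
with $L>0$ and $\nu\in(0,1]$. The exponent $\nu$ is seldom available in practice. In this paper, we determine how much is lost by not knowing it, for the methods of Popov [15] and Korpelevich [11] on VIs that have a Minty solution.

Dang and Lan [7] proved that the smallest squared residual of the Korpelevich method on such VIs is $O(1/T^\nu)$ after $T$ iterations. Chakraborty and Nedić [5, Section 5.2] obtained this rate for the Popov mirror-prox method, assuming neither a monotone mapping nor a bounded set. For $\nu<1$, their analysis bounds the residual function $R_\gamma$ by
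$$\min_{0\le t\le T}\|R_{\gamma_t}(x_t)\|^2\le C\,\frac{1+\sum_{t=0}^T\gamma_t^{2/(1-\nu)}}{\sum_{t=0}^T\gamma_t^2}. \tag{2}$$
A constant step size that depends on $\nu$ and $T$ then gives $O(1/T^\nu)$, and a diminishing one that depends only on $\nu$ gives $O(\ln T/T^\nu)$. They conclude that the best rates require knowing $\nu$. This conclusion rests on the upper bound (2) and on two families of step sizes. It leaves open whether a sharper analysis, or a less regular sequence, could do better.

Irregular sequences do help in some settings. Wu, Zheng, Cai, and Luo [18] accelerate the extragradient method on bilinear problems by the choice of predetermined step sizes alone. For monotone VIs, adaptive rules remove the need to know the regularity of the mapping [3, 6, 17, 19]. Under the Minty condition, an ellipsoid-type method has polynomial complexity for Lipschitz continuous mappings, with a dependence on the dimension [1]. None of these results says what predetermined step sizes can achieve in the setting of (2).

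The closest lower bounds that we know concern other problem classes. Golowich et al. [9] treat the last iterate of methods with constant coefficients on smooth saddle point problems, and Arjevani and Shamir [2] treat predetermined coefficients in convex minimization. We borrow the strategy of prescribing a trajectory and then interpolating it from work on nonconvex minimization [4, 8]. Revealing a new orthogonal direction at each query goes back to Nemirovski and Yudin [14]. To the best of our knowledge, no lower bound matching (2) for general step sizes has been published.

| | $\nu$ known | $\nu$ unknown |
|---|---|---|
| $T$ known | $T^{-\nu}$ (Theorem 3(i)) | $(\ln T/T)^\nu$ (Theorem 3(ii), (iii)) |
| $T$ unknown | $(\ln T)^k/T^\nu$ if and only if $k>1-\nu$, for $\nu<1$ (Theorem 4) | optimal power of $T$ for at most one $\nu$ (Theorem 5) |

*Table 1: The best worst-case rates of the smallest squared residual that predetermined step sizes can give under Assumptions 1–3.*

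**Contributions and flow of the paper:** For any positive step sizes, we construct an unconstrained VI on which both Euclidean methods are slow, however their iterates are averaged (Theorem 1). For $\nu<1$ and bounded step sizes with $\sum_{t\le T}\gamma_t^2\ge1$, this shows that (2), minimized over the initial segments of the run, is the true worst case up to constants (Theorem 2). Table 1 lists the consequences. The conclusion of [5] holds in a strong form when $T$ is unknown. When $T$ is known, increasing step sizes reduce the loss to a logarithm. Our hard mapping depends on $T$ and on the step sizes, need not be monotone, and acts in dimension $3T+7$.

Section 2 describes the problem class. Section 3 presents the methods and some auxiliary results. The lower bound is proved in Section 4, and the rates of Table 1 are derived in Section 5. Section 6 gives closing remarks.

**Notations:** All norms are Euclidean, and $\Pi_X$ is the projection on $X$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$, so that $\langle w,iw\rangle=0$. Empty sums are zero, and $1/0=\infty$.

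## 2 Problem Formulation and Assumptions

Given $X\subseteq\mathbb R^n$ and $F:X\to\mathbb R^n$, the problem VI$(X,F)$ asks for $x^*\in X$ such that $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in X$. Let $x_0\in X$ be the initial point. We use the assumptions under which (2) was proved.

**Assumption 1.** $X$ is a closed convex set.

**Assumption 2.** $F$ satisfies (1) with $L>0$ and $\nu\in(0,1]$.

**Assumption 3.** There is a Minty solution within distance $D>0$ of $x_0$, i.e., a point $x^*\in X$ with $\|x_0-x^*\|\le D$ and $\langle F(x),x-x^*\rangle\ge0$ for all $x\in X$.

As in [5, 7], the merit function is the residual
$$R_\gamma(x)=\tfrac1\gamma\big(x-\Pi_X[x-\gamma F(x)]\big).$$
It vanishes exactly at the solutions, and it equals $F(x)$ when $X=\mathbb R^n$.

## 3 Popov and Korpelevich Methods

### 3.1 The Algorithms and Their Worst-Case Residual

We consider the Euclidean case of the mirror-prox methods [5, 13]. Starting from $y_0=x_0$, the updates are
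$$y_{t+1}=\Pi_X[x_t-\gamma_tF(q_t)],\qquad x_{t+1}=\Pi_X[x_t-\gamma_tF(y_{t+1})], \tag{3}$$
where $q_t=y_t$ for the Popov method and $q_t=x_t$ for the Korpelevich method. All our results hold for both methods. The sequence $\gamma=\{\gamma_t\}$ is positive and deterministic, and it is chosen before the problem. We define
$$\rho_\nu(\gamma,T)=\sup\ \min_{0\le t\le T}\|R_{\gamma_t}(x_t)\|^2,$$
where the supremum is over all dimensions and all problems satisfying Assumptions 1–3 with $L=D=1$.

This normalization loses no generality. Replacing $F$ by $F(D\,\cdot)/(LD^\nu)$ and $\gamma$ by $LD^{\nu-1}\gamma$, and dividing $X$ and $x_0$ by $D$, divides the iterates by $D$ and the residuals by $LD^\nu$.

For $\tau>0$, let
$$r(\tau)=\min\{1,\tau\}^{1/(1-\nu)},\qquad h(\tau)=r(\tau)^\nu.$$
When $\nu=1$, both functions are taken to be $0$ for $\tau<1$ and $1$ for $\tau\ge1$. They are non-decreasing, and $r(\tau)\le\tau h(\tau)$. Our lower bound is expressed through
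$$\Phi_\nu(\gamma,T)=\min\left\{1,\ \min_{0\le s\le T}\frac{1+\sum_{t=0}^s\gamma_t^2h(\gamma_t)^2}{\sum_{t=0}^s\gamma_t^2}\right\}.$$
For $\nu<1$ and $\gamma_t\le1$, we have $\gamma_t^2h(\gamma_t)^2=\gamma_t^{2/(1-\nu)}$, which is the term in (2).

### 3.2 Preliminary Results

We begin with some properties of the scalar quantity $\Phi_\nu$.

**Lemma 1.** *Let $\eta=\{\eta_t\}$ be a positive sequence, and let $\theta\in(0,1]$.*

*i) For $\lambda\ge1$, we have $\Phi_\nu(\lambda\eta,T)\ge\lambda^{-2}\Phi_\nu(\eta,T)$.*

*ii) With $S(\theta)=\sum_{t\le T:\,\eta_t\le\theta}\eta_t^2$, we have $\Phi_\nu(\eta,T)\ge\min\{h(\theta)^2,1/S(\theta)\}$.*

*iii) If $\sum_{t=0}^s\eta_t^2\ge2(s+1)\theta^2$ for all $s\le T$, then $\Phi_\nu(\eta,T)\ge h(\theta)^2/2$.*

*iv) If $\nu<1$ and $\eta$ is an infinite sequence, then $\sum_{T=0}^\infty\big((T+1)\Phi_\nu(\eta,T)\big)^{-1/(1-\nu)}<\infty$.*

Appendix A.1 contains the proof. We also use the following extension theorem.

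**Lemma 2 (Minty [12]).** *Let $\nu\in(0,1]$. A $\nu$-Hölder continuous mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Hölder constant.*

The next lemma turns finitely many prescribed values into a VI with a Minty solution.

**Lemma 3.** *Let $\mathcal H=\mathbb R^m\times\{0\}\subset\mathbb R^{m+1}$ and $x^*=(0,\dots,0,1)$. Let $Y\subset\mathcal H$ be finite, and let $F_0:Y\to\mathcal H$ be $\nu$-Hölder continuous with constant $C$. Suppose that, for some $\epsilon\in(0,1]$,*
$$\langle F_0(y),y\rangle=0,\qquad\epsilon\le\|F_0(y)\|\le C,\qquad\forall y\in Y.$$
*Then $F_0$ extends to a mapping $F:\mathbb R^{m+1}\to\mathbb R^{m+1}$ with Hölder constant $5C+3$, such that $x^*$ is a Minty solution and the only zero of $F$, and $\|F(x)\|\ge\epsilon/(5C+4)$ for all $x\in\mathcal H$.*

Appendix A.2 contains the proof. Finally, we record the upper bound. Up to constants, it is due to [5] for the Popov method and to [7] for the Korpelevich method. We give a short proof that covers both.

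**Lemma 4.** *Under Assumptions 1–3, the iterates (3) satisfy, for all $s\ge0$,*
$$\sum_{t=0}^s\gamma_t^2\|R_{\gamma_t}(x_t)\|^2\le8D^2+2\sum_{t=0}^s(3L\gamma_t)^{2/(1-\nu)}.$$
*When $\nu=1$, we require $3L\gamma_t\le1$ for $t\le s$, and the last sum is omitted.*

*Proof.* The optimality conditions for the two projections and the Minty inequality at $y_{t+1}$ give
$$\begin{aligned}\|x_{t+1}-x^*\|^2\le{}&\|x_t-x^*\|^2-\|y_{t+1}-x_t\|^2-\|x_{t+1}-y_{t+1}\|^2\\&+2\gamma_t\langle F(q_t)-F(y_{t+1}),x_{t+1}-y_{t+1}\rangle.\end{aligned}$$
Let $W_t=\|x_t-x^*\|^2+\|x_t-y_t\|^2$ and $\sigma_t=\|y_{t+1}-x_t\|+\|x_t-y_t\|$. Both $x_t$ and $y_{t+1}$ are within distance $\sigma_t$ of $q_t$. Since the projection is non-expansive,
$$\|x_{t+1}-y_{t+1}\|\le L\gamma_t\sigma_t^\nu,\qquad\gamma_t\|R_{\gamma_t}(x_t)\|\le\sigma_t+L\gamma_t\sigma_t^\nu.$$
The first estimate gives $W_{t+1}\le W_t-\sigma_t^2/2+2L^2\gamma_t^2\sigma_t^{2\nu}$. Combining this with the second one, we obtain
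$$\gamma_t^2\|R_{\gamma_t}(x_t)\|^2\le8(W_t-W_{t+1})+2\big(9L^2\gamma_t^2\sigma_t^{2\nu}-\sigma_t^2\big). \tag{4}$$
The last bracket can be positive only if $\sigma_t^{1-\nu}<3L\gamma_t$. This is excluded when $\nu=1$. When $\nu<1$, it implies that the bracket is at most $(3L\gamma_t)^{2/(1-\nu)}$. The result follows by summing (4) and using $W_0\le D^2$. $\square$

## 4 Lower Bound for Arbitrary Step Sizes

The construction uses a mapping whose value at each iterate is orthogonal to that iterate and has norm at least $\epsilon$. If the mapping changes little during step $t$, the squared norm of the iterate falls by about $\gamma_t^2\epsilon^2$. If a new orthogonal component of size $h_t$ appears at $y_{t+1}$, the squared norm rises by about $\gamma_t^2h_t^2$. The construction can continue as long as the gains cover the losses.

The difficulty is that Hölder continuity permits such a component only if $y_{t+1}$ is at distance about $h_t^{1/\nu}$ from the other iterates. A long step may follow many short ones, so the iterates must gather speed beforehand. We plan this acceleration backward in time.

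Throughout this section, we fix $\nu\in(0,1]$, $T\ge0$, and $\gamma_0,\dots,\gamma_T>0$. We set
$$\kappa=10^{-4},\qquad r_t=r(\kappa\gamma_t),\qquad h_t=r_t^\nu,\qquad E_s=\kappa^{-4}+\sum_{t<s}\gamma_t^2h_t^2\quad(0\le s\le T+1).$$
Note that $r_t\le\min\{1,\kappa\gamma_th_t\}$.

### 4.1 Backward selection of the speeds

Let $v_{T+1}=0$. For $t=T,T-1,\dots,0$, we define the speed $v_t$ as follows.

- If $v_{t+1}\le\kappa h_t$, we call $t$ *active* and set $v_t=r_t/\gamma_t$.
- Otherwise, we call $t$ *passive* and let $v_t\in(0,v_{t+1})$ be the unique solution of
$$v_t^{1/\nu}+\gamma_tv_t=v_{t+1}^{1/\nu}. \tag{5}$$

The index $T$ is active. Let $[k]$ be the first active index that is at least $k$, with $[T+1]=T+1$. Let $I_t$ be the set of passive indices $k$ with $[k]=t$. We put $\beta_t=h_t$ for active $t$ and $\beta_t=0$ for passive $t$. New orthogonal components will appear only at the active steps. The next lemma shows that these steps account for a fixed fraction of $E_s$.

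**Lemma 5.** *The following statements hold.*

*i) For all $t\le T$, we have $v_t\le\kappa$ and $\gamma_tv_t\le1$. If $t$ is active, then $\max\{v_t,v_{t+1}\}\le\kappa h_t$. If $\kappa\gamma_t\ge1$, then $t$ is active.*

*ii) For every active $t$,*
$$\kappa\sum_{k\in I_t}\gamma_kh_k\le\sum_{k\in I_t}\gamma_kv_{k+1}\le2\min\{1,\kappa\gamma_th_t\}.$$

*iii) For all $s\le T+1$, we have $\kappa^{-4}+\sum_{t<s}\gamma_t^2\beta_t^2\ge E_s/5$.*

*Proof. Part (i):* For active $t$, we have $v_t=r_t/\gamma_t\le\kappa h_t\le\kappa$ and $\gamma_tv_t=r_t\le1$. For passive $t$, we have $v_t<v_{t+1}$ and $\gamma_tv_t\le v_{t+1}^{1/\nu}$. The bounds follow by backward induction. If $\kappa\gamma_t\ge1$, then $h_t=1$, so $t$ is active.

*Part (ii):* The first inequality holds because $\kappa h_k<v_{k+1}$ for passive $k$. For the second one, write $\zeta_k=v_k^{1/\nu}$ and let $k$ be passive. Then $\kappa\gamma_k<1$, and
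$$\kappa\gamma_k\le(v_{k+1}/\kappa)^{(1-\nu)/\nu}.$$
Indeed, the right-hand side is $1$ when $\nu=1$, while $\kappa\gamma_k=h_k^{(1-\nu)/\nu}$ when $\nu<1$. Multiplying by $v_{k+1}/\kappa$ gives $\gamma_kv_{k+1}\le\kappa^{-1/\nu}\zeta_{k+1}$. If $\zeta_k\le\zeta_{k+1}/2$, it follows that
$$\gamma_kv_{k+1}\le2\kappa^{-1/\nu}(\zeta_{k+1}-\zeta_k). \tag{6}$$
If $\zeta_k>\zeta_{k+1}/2$, then $v_{k+1}\le2v_k$, and (6) follows from (5). The set $I_t$ consists of consecutive indices ending at $t-1$, or is empty. Summing (6) over it gives the bound $2(v_t/\kappa)^{1/\nu}\le2r_t$, as required.

*Part (iii):* Each passive index below $s$ belongs either to a set $I_t$ with $t<s$ or to the single set $I_{[s]}$. By part (ii), the former sets contribute at most $4\gamma_t^2\beta_t^2$ each to $E_s$, and the latter contributes at most $4\kappa^{-2}\le4\kappa^{-4}$. $\square$

### 4.2 A path that separates the active steps

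Let $e_0,\dots,e_{T+1}$ be the standard basis of $\mathbb R^{T+2}$, and let $f_{-1},f_0,\dots,f_T$ be that of $\mathbb C^{T+2}$. Put $a_t=v_te_{[t]}$. Let $m_t=2v_te_t$ for active $t$, and let $m_t=0$ for passive $t$ and for $t=-1$. Starting from $\bar x_0=0$, we define
$$\bar y_{t+1}=\bar x_t+\gamma_ta_t,\qquad\bar x_{t+1}=\bar x_t+\gamma_t(a_{t+1}+m_t),\qquad d_t=\|\bar x_{t+1}-\bar x_t\|.$$
The vectors $a_t$ and $a_{t+1}+m_t-a_t$ have non-negative entries. Therefore, every coordinate is non-decreasing along the list
$$\bar x_0,\ \bar y_1,\ \bar x_1,\ \bar y_2,\ \dots,\ \bar y_{T+1},\ \bar x_{T+1}. \tag{7}$$
In particular, $\gamma_tv_t\le d_t$.

**Lemma 6.** *The following statements hold.*

*i) For all $s\le T+1$, we have $\sum_{t<s}d_t^2\le13\kappa^2E_s$ and $\|\bar x_s\|\le5\kappa\sqrt{E_s}$.*

*ii) There is a mapping $(A,B):\mathbb R^{T+2}\to\mathbb R^{T+2}\times\mathbb C^{T+2}$, with norm at most $2$ and $\nu$-Hölder constant $7$, such that*
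$$\begin{aligned}(A,B)(\bar x_t)&=(a_t,0),&&0\le t\le T+1,\\(A,B)(\bar y_{t+1})=(A,B)(\bar y_{t+1}+\gamma_tm_{t-1})&=(a_{t+1}+m_t,\ \beta_tf_t),&&0\le t\le T.\end{aligned}$$

*Proof. Part (i):* For active $t$, Lemma 5 gives $d_t\le3\kappa\gamma_th_t$ and $\sum_{k\in I_t}d_k\le2\min\{1,\kappa\gamma_th_t\}$. Grouping the indices as in Lemma 5(iii), we obtain
$$\sum_{t<s}d_t^2\le4+13\kappa^2\sum_{t<s}\gamma_t^2h_t^2\le13\kappa^2E_s.$$
Next, we split $\bar x_s$ into three sums: the moves at passive steps, the vectors $\gamma_tm_t$ at active steps, and the vectors $\gamma_ta_{t+1}$ at active steps. The moves from different sets $I_t$ are orthogonal, and so are the terms within each of the other two sums. By Lemma 5, the three sums have norms at most $2\kappa\sqrt{E_s}$, $2\kappa\sqrt{E_s}$, and $\kappa\sqrt{E_s}$.

*Part (ii):* We first check the Hölder condition on the list (7). Take two different entries, with subscripts $k\le l$, at distance $d$. All the moves $\bar y_{j+1}-\bar x_j=\gamma_ja_j$ with $k\le j<l$ occur between them. Since the coordinates are non-decreasing, any sum of these moves has norm at most $d$.

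If $[k]=[l]$, then (5) gives $v_l^{1/\nu}-v_k^{1/\nu}\le d$, and hence $\|a_l-a_k\|=v_l-v_k\le d^\nu$. Otherwise, let $t$ and $t'$ be the first and the last active index in $\{k,\dots,l-1\}$. Their moves have lengths $r_t\le d$ and $r_{t'}\le d$. Using (5) on the indices between $t'+1$ and $l$, we obtain
$$v_k\le v_t\le h_t\le d^\nu,\qquad v_l\le v_{t'+1}+d^\nu\le h_{t'}+d^\nu\le2d^\nu.$$
In both cases, $\|a_l-a_k\|\le3d^\nu$.

The prescribed value at an entry with subscript $k$ is $(a_k,0)$, except at the entries $\bar y_{t+1}$ with $t$ active. There, the vector $(m_t,h_tf_t)$ is added, and its norm is at most $2r_t^\nu$. Such an entry is at distance at least $r_t$ from both of its neighbors in (7), and therefore from all other entries. Thus, the two prescribed values differ by at most $(3+2+2)d^\nu$. In particular, they agree when $d=0$.

All prescribed values have norm at most $2$. We extend them by Lemma 2 and project the extension on the ball of radius $2$. Finally, we precompose with the non-expansive map $z\mapsto\min\{z,\bar x_{T+1}\}$, where the minimum is taken coordinatewise. This map fixes the entries of (7). It also sends $\bar y_{t+1}+\gamma_tm_{t-1}$ to $\bar y_{t+1}$, because the coordinate along $e_{t-1}$ has already reached its final value at $\bar x_t$. $\square$

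### 4.3 The hard mapping

Let $\epsilon=\kappa\sqrt{\Phi_\nu(\kappa\gamma,T)}$. By the definition of $\Phi_\nu$,
$$0<\epsilon\le\kappa,\qquad\epsilon^2\sum_{t<s}\gamma_t^2\le\kappa^2E_s\quad\text{for all }s\le T+1. \tag{8}$$
On the set $\mathcal K=\{(z,w)\in\mathbb R^{T+2}\times\mathbb C^{T+2}:\|w\|\ge\max\{1,\|z\|\}\}$, we define
$$V(z,w)=\left(A(z),\ B(z)+\Big(i\epsilon-\frac{\langle A(z),z\rangle}{\|w\|}\Big)\frac{w}{\|w\|}\right).$$
On $\mathcal K$, the maps $z/\|w\|$ and $w/\|w\|$ have norm at most $1$ and Lipschitz constant $2$, so they have $\nu$-Hölder constant $2$. Hence, $V$ has norm at most $5$ and Hölder constant at most $7+2+(7+4+4)=24$. Moreover,
$$\langle V(z,w),(z,w)\rangle=\langle B(z),w\rangle,\qquad\|V(z,w)-(0,B(z))\|\le2\|A(z)\|+\epsilon. \tag{9}$$

**Lemma 7.** *Run either method in (3), without constraints, on the mapping $-V$ from $x_0=(0,\kappa^{-2}f_{-1})$. Then the iterates $x_t$ and $y_t$, $0\le t\le T+1$, are well defined and lie in $\mathcal K$. Each such iterate $x$ satisfies $\langle V(x),x\rangle=0$ and $\|V(x)\|\ge\epsilon$.*

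*Proof.* With $p_t=V(q_t)$, the updates are $y_{t+1}=x_t+\gamma_tp_t$ and $x_{t+1}=x_t+\gamma_tV(y_{t+1})$. We first collect some relations that hold as long as the iterates stay in $\mathcal K$.

By Lemma 6(ii) and induction, the $z$-component of $x_t$ is $\bar x_t$. That of $y_{t+1}$ is $\bar y_{t+1}$ for the Korpelevich method and $\bar y_{t+1}+\gamma_tm_{t-1}$ for the Popov method. Write
$$V(y_{t+1})=u_t+(0,\beta_tf_t).$$
Again by induction, the $w$-components of $x_t$, $p_t$, $y_{t+1}$, and $u_t$ lie in the complex span of $f_{-1},\dots,f_{t-1}$. Thus, at every iterate $x=(z,w)$, the vector $B(z)$ is orthogonal to $w$ and $iw$. By (9), we have $\langle V(x),x\rangle=0$. The component of $V(x)$ along $(0,iw/\|w\|)$ equals $\epsilon$, so $\|V(x)\|\ge\epsilon$.

Since $V(y_{t+1})$ is orthogonal to $y_{t+1}$, we have $\langle V(y_{t+1}),x_t\rangle=-\gamma_t\langle u_t,p_t\rangle$. Consequently,
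$$\|x_{t+1}\|^2\ge\|x_t\|^2+\gamma_t^2\beta_t^2-2\gamma_t^2\|u_t\|\|p_t\|. \tag{10}$$
Let $h_{-1}=0$ and $\ell_t=2d_t+\gamma_t\epsilon$. Relation (9) and $\|m_{t-1}\|\le2\kappa h_{t-1}$ give $\|p_t\|\le2v_t+\epsilon+2h_{t-1}\le3$. Therefore,
$$\gamma_t\|u_t\|\le\ell_t,\qquad\gamma_t\|p_t\|\le\ell_t+2\gamma_th_{t-1}. \tag{11}$$

It remains to show that the iterates stay in $\mathcal K$. A point $x=(z,w)$ belongs to $\mathcal K$ whenever $\|x\|\ge2$ and $\|z\|\le\|x\|/2$. We have $y_0\in\mathcal K$. Suppose that $x_0,\dots,x_{s-1}$ and $y_0,\dots,y_s$ lie in $\mathcal K$ for some $0\le s\le T+1$.

*The iterate $x_s$:* By Lemma 6(i) and (8), $(\sum_{t<s}\ell_t^2)^{1/2}\le9\kappa\sqrt{E_s}$. Since $h$ is non-decreasing, we have $\gamma_th_{t-1}\le\max\{\gamma_th_t,\gamma_{t-1}h_{t-1}\}$ for $t\ge1$. Hence, (11) gives
$$\Big(\sum_{t<s}\gamma_t^2\|p_t\|^2\Big)^{1/2}\le(9\kappa+2\sqrt2)\sqrt{E_s}\le3\sqrt{E_s}.$$
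We sum (10), and use Lemma 5(iii) and the Cauchy–Schwarz inequality, to obtain
$$\|x_s\|^2\ge\Big(\frac15-54\kappa\Big)E_s\ge\frac{E_s}6. \tag{12}$$
Since $\|\bar x_s\|\le5\kappa\sqrt{E_s}$ and $\sqrt{E_s}\ge\kappa^{-2}$, it follows that $x_s\in\mathcal K$.

*The iterate $y_{s+1}$, for $s\le T$:* We claim that
$$\langle p_s,x_s\rangle\ge-\tfrac12\|p_s\|\|x_s\|. \tag{13}$$
The left-hand side is zero for the Korpelevich method and for $s=0$. For the Popov method with $s\ge1$, we have $\langle p_s,y_s\rangle=0$ and $x_s=y_s+\gamma_{s-1}(p_s-p_{s-1})$, so
$$\langle p_s,x_s\rangle=\gamma_{s-1}\big(\|p_s\|^2-\langle p_s,p_{s-1}\rangle\big).$$
If $\kappa\gamma_{s-1}\ge1$, then $\|p_s\|\ge\beta_{s-1}=1$, while $\langle p_s,p_{s-1}\rangle=\langle u_{s-1},p_{s-1}\rangle\le7\kappa\cdot3<1$. Thus, (13) holds. If $\kappa\gamma_{s-1}<1$, then (11) and (12) give
$$\gamma_{s-1}\|p_{s-1}\|\le\ell_{s-1}+2/\kappa\le11\kappa\sqrt{E_s}\le\|x_s\|/2,$$
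and (13) holds again.

From (12) and (13), we obtain
$$\|y_{s+1}\|^2\ge\tfrac12\big(\|x_s\|^2+\gamma_s^2\|p_s\|^2\big)\ge\tfrac1{12}E_s+\tfrac12\gamma_s^2\|p_s\|^2.$$
For the Popov method with $s\ge1$, we have $\|m_{s-1}\|\le2\kappa\beta_{s-1}\le2\kappa\|p_s\|$. Since $\gamma_sv_s\le1$, for either method the $z$-component of $y_{s+1}$ has norm at most
$$5\kappa\sqrt{E_s}+1+2\kappa\gamma_s\|p_s\|\le24\kappa\|y_{s+1}\|.$$
Hence, $y_{s+1}\in\mathcal K$, which completes the induction. $\square$

We can now state the lower bound.

**Theorem 1.** *There are absolute constants $c_0,c_1\in(0,1)$ with the following property. For any $\nu\in(0,1]$, $T\ge0$, and $\gamma_0,\dots,\gamma_T>0$, there is a VI on $X=\mathbb R^{3T+7}$ that satisfies Assumptions 1–3 with $L=D=1$ and has a unique solution. The iterates $x_t,y_t$, $t\le T+1$, of both methods lie in a hyperplane $\mathcal H$, and*
$$\|F(x)\|^2\ge c_1\Phi_\nu(c_0\gamma,T),\qquad\forall x\in\mathcal H.$$
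*In particular, $\rho_\nu(\gamma,T)\ge c_1\Phi_\nu(c_0\gamma,T)$.*

*Proof.* Let $L_0=123$ and $D_0=2\kappa^{-2}$. We carry out the preceding construction for the step sizes $\gamma'=\gamma D_0^{1-\nu}/L_0$. We then apply Lemma 3 with $C=24$ and $F_0=-V$, where $Y$ is the set of the iterates of both methods in Lemma 7. The resulting mapping agrees with $-V$ on $Y$, so it generates the same iterates. It satisfies Assumptions 1–3 with the constants $L_0$ and $D_0$.

The normalization of Section 3.1 turns this into a problem with $L=D=1$ and step sizes $\gamma$. On $\mathcal H$, the normalized mapping satisfies
$$\|F(x)\|^2\ge\frac{\kappa^2\,\Phi_\nu(\kappa\gamma',T)}{(L_0+1)^2L_0^2D_0^{2\nu}}\ge\frac{\kappa^2}{(L_0+1)^2L_0^2D_0^2}\,\Phi_\nu\Big(\frac{\kappa}{L_0}\gamma,T\Big),$$
where the last step uses Lemma 1(i) with $\lambda=D_0^{1-\nu}$. $\square$

Theorem 1 bounds the residual on the whole hyperplane. It therefore applies to every weighted average of the iterates, even with weights chosen in hindsight. Together with Lemma 4, it identifies the worst case.

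**Theorem 2.** *Let $\nu\in(0,1)$ and $\Gamma\ge1$. There are constants $c,C>0$, depending only on $\nu$ and $\Gamma$, such that for all $T\ge0$ and all $\gamma_0,\dots,\gamma_T\in(0,\Gamma]$ with $\sum_{t=0}^T\gamma_t^2\ge1$,*
$$c\,\Psi\le\rho_\nu(\gamma,T)\le C\,\Psi,\qquad\text{where}\quad\Psi=\min_{0\le s\le T}\frac{1+\sum_{t=0}^s\gamma_t^{2/(1-\nu)}}{\sum_{t=0}^s\gamma_t^2}.$$

*Proof.* The upper bound follows from Lemma 4. For the lower bound, note that $h(c_0\gamma_t)\ge(c_0\gamma_t/\Gamma)^{\nu/(1-\nu)}$. Thus,
$$\Phi_\nu(c_0\gamma,T)\ge\min\big\{1,(c_0/\Gamma)^{2\nu/(1-\nu)}\Psi\big\}.$$
Taking $s=T$ shows that $\Psi\le1+\Gamma^{2\nu/(1-\nu)}$, so the right-hand side is at least a constant multiple of $\Psi$. The result follows from Theorem 1. $\square$

## 5 Convergence Rates with Predetermined Step Sizes

### 5.1 Known number of iterations

The minimum over $s$ in Theorem 2 shows that the order of the step sizes matters. Steps that are too long do no harm if they come last, so it pays to try the scales from small to large. A similar sweep is used as a tuning heuristic for neural networks [16].

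**Theorem 3.** *Let $T\ge36$ be given.*

*i) For every $\nu\in(0,1]$, we have $c_1(T+1)^{-\nu}\le\inf_\gamma\rho_\nu(\gamma,T)\le90(T+1)^{-\nu}$.*

*ii) Let $\gamma_t=T^{-2+3t/T}$ for $t=0,\dots,T$. For every $\nu\in(0,1]$ and every VI satisfying Assumptions 1–3 with $1/T\le LD^{\nu-1}\le T$,*
$$\min_{0\le t\le T}\|R_{\gamma_t}(x_t)\|^2\le882\,L^2D^{2\nu}\Big(\frac{\ln T}T\Big)^\nu.$$

*iii) For any positive step sizes and any $0<\nu_1<\nu_2\le1$, there is $\nu\in[\nu_1,\nu_2]$ such that*
$$\rho_\nu(\gamma,T)\ge\frac{c_1(\nu_2-\nu_1)}4\Big(\frac{\ln T}T\Big)^\nu.$$

*Proof. Case (i):* Let $\theta=(T+1)^{-(1-\nu)/2}$. The upper bound is the rate of [5, 7], and it follows from Lemma 4 with $\gamma_t=\theta/3$. The lower bound follows from Theorem 1 and Lemma 1(ii), since $h(\theta)^2\ge(T+1)^{-\nu}$ and $S(\theta)\le(T+1)^\nu$.

*Case (ii):* Let $N=T/\ln T\in[10,T]$ and $\gamma_*=(D^2/N)^{(1-\nu)/2}/(3L)$. Then
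$$2\gamma_0\le T^{-3/2}/3\le\gamma_*\le T/3<\gamma_T.$$
Let $s<T$ be the last index with $\gamma_s\le\gamma_*$. Since $e^{6/N}-1\le9/N$, we have
$$\sum_{t=0}^s\gamma_t^2=\frac{\gamma_{s+1}^2-\gamma_0^2}{e^{6/N}-1}\ge\frac{N\gamma_*^2}{12}.$$
For $t\le s$, we have $(3L\gamma_t)^{2/(1-\nu)}\le(\gamma_t/\gamma_*)^2D^2/N$ when $\nu<1$, and $3L\gamma_t\le1$ when $\nu=1$. Lemma 4 then yields
$$\min_{t\le s}\|R_{\gamma_t}(x_t)\|^2\le\frac{(96+2)D^2}{N\gamma_*^2}=882\,L^2\Big(\frac{D^2}N\Big)^\nu.$$

*Case (iii):* Let $S(\theta)$ be as in Lemma 1(ii) for $\eta=c_0\gamma$, and let $\theta_\nu=N^{-(1-\nu)/2}$. Since $d\theta_\nu/\theta_\nu=\frac12\ln N\,d\nu$ and $\ln N\ge\frac12\ln T$,
$$\int_{\nu_1}^{\nu_2}\frac{S(\theta_\nu)}{\theta_\nu^2}\,d\nu\le\frac2{\ln N}\sum_{t=0}^T\eta_t^2\int_{\eta_t}^\infty\frac{d\theta}{\theta^3}=\frac{T+1}{\ln N}\le4N.$$
Hence, some $\nu\in[\nu_1,\nu_2]$ satisfies $S(\theta_\nu)\le4N^\nu/(\nu_2-\nu_1)$. For this $\nu$, we also have $h(\theta_\nu)^2\ge N^{-\nu}$. Lemma 1(ii) and Theorem 1 give the result. $\square$

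The step sizes in Theorem 3(ii) use none of $\nu$, $L$, and $D$, and the condition on $LD^{\nu-1}$ holds for any fixed problem once $T$ is large. Thus, with $T$ known, not knowing the exponent costs a factor of order $(\ln T)^\nu$.

*Remark 1.* Non-increasing step sizes, such as those in [5], cannot achieve Theorem 3(ii). For such a sequence, let $\bar\gamma^2=\frac1{T+1}\sum_{t\le T}\gamma_t^2$, so that $\sum_{t\le s}\gamma_t^2\ge(s+1)\bar\gamma^2$ for all $s\le T$. We apply Lemma 1(ii) with $\theta=1$ and Lemma 1(iii) with $\theta=c_0\min\{1,\bar\gamma\}/\sqrt2$. For $\nu<1$, Theorem 1 then gives
$$\rho_\nu(\gamma,T)\ge c(\nu)\min\Big\{1,\ \frac1{(T+1)\bar\gamma^2}+\bar\gamma^{2\nu/(1-\nu)}\Big\}$$
with $c(\nu)>0$. A rate within logarithmic factors of $T^{-\nu}$ thus forces $\bar\gamma$ to be within logarithmic factors of $T^{-(1-\nu)/2}$. This cannot hold for two exponents. $\square$

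### 5.2 Unknown number of iterations

Here, $\gamma$ is an infinite positive sequence that does not depend on $T$. We first allow it to depend on $\nu$.

**Theorem 4.** *Let $\nu\in(0,1)$, and let $\delta_T>0$ be such that $(T+1)\delta_T$ is non-decreasing. There is a sequence $\gamma$ with $\rho_\nu(\gamma,T)=O(\delta_T)$ if and only if*
$$\sum_{T=0}^\infty\big((T+1)\delta_T\big)^{-1/(1-\nu)}<\infty.$$

*Proof.* Necessity follows from Theorem 1 and Lemma 1(iv). For sufficiency, let $\gamma_t^2=1/((t+1)\delta_t)$. Then $\sum_t\gamma_t^{2/(1-\nu)}<\infty$ and $\sum_{t\le T}\gamma_t^2\ge(T+1)\gamma_T^2=1/\delta_T$, so Lemma 4 gives the rate. $\square$

By Theorem 4, the rate $(\ln T)^k/T^\nu$ is attainable exactly when $k>1-\nu$. In particular, the rate $O(1/T^\nu)$ requires knowing $T$. By Theorem 2, the step sizes $c/(t+1)^{(1-\nu)/2}$ of [5] have the exact order $\ln T/T^\nu$. Other step sizes can thus lower the power of this logarithm, but cannot remove it.

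Next, we ask what a single sequence can achieve for several exponents. Define
$$\alpha_\gamma(\nu)=\liminf_{T\to\infty}\frac{-\ln\rho_\nu(\gamma,T)}{\ln T}.$$

**Theorem 5.** *For every positive sequence $\gamma$, there is $a\in[0,\frac12]$ such that*
$$\alpha_\gamma(1)\le1-2a,\qquad\alpha_\gamma(\nu)\le\min\Big\{1-2a,\ \frac{2a\nu}{1-\nu}\Big\}\quad\text{for all }\nu\in(0,1). \tag{14}$$
*For each $a\in[0,\frac12]$, the sequence $\gamma_t=\frac13(t+1)^{-a}$ attains equality throughout. Moreover, if $\rho_1(\gamma,T)=O(1/T)$, then $\inf_T\rho_\nu(\gamma,T)>0$ for every $\nu\in(0,1)$.*

*Proof.* Let $\eta=c_0\gamma$ and $Q_s=\sum_{t\le s}\eta_t^2$. We set
$$b=\min\Big\{1,\ \liminf_{T\to\infty}\frac{\ln Q_T}{\ln T}\Big\}\in[0,1],\qquad a=\frac{1-b}2.$$
Theorem 1 and Lemma 1(ii), with $\theta=1$, give
$$\rho_\nu(\gamma,T)\ge c_1\min\Big\{1,\ \frac1{\min\{T+1,Q_T\}}\Big\}. \tag{15}$$
Hence, $\alpha_\gamma(\nu)\le b=1-2a$ for all $\nu\in(0,1]$. This proves (14) when $b=0$.

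Otherwise, let $0<b'<b$. There is $c'\in(0,1]$ such that $Q_s\ge2c'(s+1)^{b'}$ for all $s$. Thus, Lemma 1(iii) applies with $\theta^2=c'(T+1)^{b'-1}$, and for $\nu<1$ we obtain
$$\rho_\nu(\gamma,T)\ge\frac{c_1}2\big(c'(T+1)^{b'-1}\big)^{\nu/(1-\nu)}. \tag{16}$$
Letting $b'\to b$ proves (14). If $\rho_1(\gamma,T)=O(1/T)$, then (15) shows that $Q_T$ grows at least linearly. In that case, (16) holds with $b'=1$, which proves the last statement.

For $\gamma_t=\frac13(t+1)^{-a}$, we have $b=1-2a$, so (14) holds with this $a$. For $\nu<1$, Lemma 4 gives
$$\rho_\nu(\gamma,T)\le9(T+1)^{2a-1}\Big(8+2\sum_{t=0}^T(t+1)^{-2a/(1-\nu)}\Big),$$
and for $\nu=1$ it gives the same bound without the sum. These yield the reverse inequalities. $\square$

Relation (14) permits $\alpha_\gamma(\nu)=\nu$ only when $\nu=1-2a$. Thus, a sequence that does not depend on $T$ has the optimal power for at most one exponent, and it loses a power of $T$ for all the others. In terms of these powers, no sequence improves on the family $c/(t+1)^a$ studied in [5].

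*Remark 2.* The polynomial loss in Theorem 5 needs sets of unrestricted diameter. If $X$ is bounded, then $W_t\le2\operatorname{diam}(X)^2$ in (4). Lemma 4 and Theorem 3(ii) then apply from any starting iteration, with $D=\sqrt2\operatorname{diam}(X)$. Concatenating the step sizes of Theorem 3(ii) for the horizons $2^6,2^7,\dots$ gives the rate $O((\ln T/T)^\nu)$ for all $\nu\in(0,1]$, with no knowledge of $T$. $\square$

## 6 Conclusion

We proved a lower bound on the residual of the Euclidean Popov and Korpelevich methods, for every sequence of positive predetermined step sizes, on Hölder continuous VIs with a Minty solution. For $\nu<1$ and bounded step sizes with $\sum_{t\le T}\gamma_t^2\ge1$, it matches the analysis of [5] up to constants. On this class, not knowing one of $\nu$ and $T$ costs a power of $\ln T$ that we identified, while not knowing either costs a power of $T$. We do not know whether the same lower bounds hold for monotone mappings, in a fixed dimension, or for randomized step sizes.

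## Appendix A: Proofs of Preliminary Results

### A.1 Proof of Lemma 1

Let $Q_s=\sum_{t\le s}\eta_t^2$ and $P_s=\sum_{t\le s}\eta_t^2h(\eta_t)^2$.

*Part (i):* Replacing $\eta$ by $\lambda\eta$ multiplies $Q_s$ by $\lambda^2$ and does not decrease $P_s$.

*Part (ii):* Let $\mu=\min\{h(\theta)^2,1/S(\theta)\}\le1$. The terms with $\eta_t\le\theta$ contribute at most $1$ to $\mu Q_s$. The other terms contribute at most $P_s$, since $h$ is non-decreasing.

*Part (iii):* The terms with $\eta_t\le\theta$ contribute at most $(s+1)\theta^2\le Q_s/2$ to $Q_s$. Hence, $P_s\ge h(\theta)^2Q_s/2$.

*Part (iv):* Let $p=1/(1-\nu)>1$. Put $g_t=\eta_t^2/(1+P_t)$ if $\eta_t\le1$, and $g_t=0$ otherwise. When $\eta_t\le1$, we have $\eta_t^{2p}=P_t-P_{t-1}$. Therefore,
$$\sum_{t=0}^\infty g_t^p\le\sum_{t=0}^\infty\frac{P_t-P_{t-1}}{(1+P_t)^p}\le\int_0^\infty\frac{dx}{(1+x)^p}<\infty.$$
The terms with $\eta_t>1$ contribute equally to $Q_s$ and $P_s$, so $Q_s/(1+P_s)\le1+\sum_{t\le s}g_t$. It follows that
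$$\frac1{(T+1)\Phi_\nu(\eta,T)}\le\frac1{T+1}+\frac1{T+1}\sum_{t=0}^Tg_t.$$
Hardy's inequality [10, Theorem 326] states that $\sum_T\big(\frac1{T+1}\sum_{t\le T}g_t\big)^p\le\big(\frac p{p-1}\big)^p\sum_tg_t^p$. Thus, both terms on the right-hand side have summable $p$-th powers. $\square$

### A.2 Proof of Lemma 3

Set $F_0(x^*)=0$. The Hölder constant remains $C$, because $\|y-x^*\|\ge1$ and $\|F_0(y)\|\le C$ on $Y$. Let $G$ be an extension to $\mathbb R^{m+1}$ given by Lemma 2. For $x\ne x^*$, define
$$\hat x=\frac{x-x^*}{\|x-x^*\|},\qquad\phi(x)=\operatorname{dist}(x,Y\cup\{x^*\})^\nu,\qquad F(x)=(I-\hat x\hat x^\top)G(x)+\phi(x)\hat x,$$
and let $F(x^*)=0$.

For $y\in Y$, the vector $F_0(y)$ is orthogonal to both $y$ and $x^*$, so $F(y)=F_0(y)$. For $x\ne x^*$, we have $\langle F(x),\hat x\rangle=\phi(x)\ge0$. Hence, $x^*$ is a Minty solution and $\|F(x)\|\ge\phi(x)$. Since $F$ does not vanish on $Y$, its only zero is $x^*$.

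The function $\phi$ has Hölder constant $1$. Moreover, $\phi(x)\le\|x-x^*\|^\nu$ and $\|G(x)\|\le C\|x-x^*\|^\nu$, which gives the Hölder condition for the pair $x,x^*$. For $x,y\ne x^*$, we have
$$\|\hat x-\hat y\|\le2\min\Big\{1,\frac{\|x-y\|}{\|x-x^*\|}\Big\}\le\frac{2\|x-y\|^\nu}{\|x-x^*\|^\nu}.$$
Therefore,
$$\begin{aligned}\|F(x)-F(y)\|&\le\|G(x)-G(y)\|+|\phi(x)-\phi(y)|+\big(2\|G(x)\|+\phi(x)\big)\|\hat x-\hat y\|\\&\le(5C+3)\|x-y\|^\nu.\end{aligned}$$

Finally, let $x\in\mathcal H$, and let $y$ be a point of $Y\cup\{x^*\}$ nearest to $x$. If $y=x^*$, then $\|F(x)\|\ge\phi(x)\ge1\ge\epsilon$. Otherwise,
$$\epsilon\le\|F(y)\|\le\|F(x)\|+(5C+3)\phi(x)\le(5C+4)\|F(x)\|.\qquad\square$$

## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
2. Arjevani, Y., Shamir, O.: On the iteration complexity of oblivious first-order optimization algorithms. In: ICML (2016)
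3. Bach, F., Levy, K.Y.: A universal algorithm for variational inequalities adaptive to smoothness and noise. In: COLT (2019)
4. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. 20, 2833–2852 (2010)
5. Chakraborty, A., Nedić, A.: Popov mirror-prox method for variational inequalities. arXiv:2507.23395 (2025)
6. Chakraborty, A., Rodomanov, A., Stich, S.U., Nedić, A.: Universal extra-gradient method for stochastic variational inequalities. arXiv:2611.29407 (2026)
7. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. 60, 277–310 (2015)
8. Drori, Y., Shamir, O.: The complexity of finding stationary points with stochastic gradient descent. In: ICML (2020)
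9. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: COLT (2020)
10. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
11. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12, 747–756 (1976)
12. Minty, G.J.: On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. Bull. Amer. Math. Soc. 76, 334–339 (1970)
13. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 229–251 (2004)
14. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
15. Popov, L.D.: A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes 28, 845–848 (1980)
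16. Smith, L.N.: Cyclical learning rates for training neural networks. In: WACV (2017)
17. Stonyakin, F., Gasnikov, A., Dvurechensky, P., Alkousa, M., Titov, A.: Generalized mirror prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140 (2018)
18. Wu, Y., Zheng, W., Cai, Y., Luo, H.: Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764 (2026)
19. Yoon, T., Choudhury, S., Greenberg, E., Loizou, N.: Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581 (2026)
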